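# LogitBoost Can Be Slower Than MART: A Tight Quadratic Gap for Stumps and an Exponential Gap for Top-Down Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

LogitBoost and MART fit leaf values in the same way and differ only in whether the Hessian enters the split gain. Sun, Zhang and Zhou (2014) concluded that using it gives the faster linear rate. We study how far this can fail on a given dataset, under their probability clipping and step size condition. If LogitBoost finds the tree of largest gain, as it does with stumps, its asymptotic rate is at least a constant times the square of MART's. We construct datasets on which this is attained with stumps. For trees grown top-down with any fixed number $J\ge3$ of leaves, no polynomial relation holds. There are weakly learnable datasets of size $N$ that MART fits in $\mathrm{polylog}(N)$ rounds, while LogitBoost needs $N^{2/3-o(1)}$ rounds.

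## 1. Introduction

Tree boosting with the logistic loss has two standard forms. MART (Friedman, 2001) chooses splits by fitting the gradient with least squares. LogitBoost (Friedman et al., 2000) weights that fit by the Hessian. Both then take a Newton step in each leaf.

Sun et al. (2014) bounded the progress of a round from below by the Newton gain of its tree. LogitBoost searches for a large Newton gain and MART does not, so they concluded that LogitBoost has the faster linear rate, in agreement with their experiments. That argument compares two trees at the same scores, but the algorithms follow different trajectories. We ask what remains of the comparison over a whole run.

*Table 1.* Rounds needed to reach total loss $\varepsilon\le1/4$ on our datasets, which are indexed by $k$. Constants depend on the shrinkage, the clipping level and the number of leaves.

| Trees | Size $N$ | MART | LogitBoost |
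|---|---|---|---|
| Stumps | $\Theta(k^8)$ | $O(k\log(k/\varepsilon))$ | $\Omega(k^2\log(1/\varepsilon))$ |
| Top-down, $J\ge3$ | $\Theta(k8^k)$ | $O(k^{15}\log(N/\varepsilon))$ | $\Omega(4^k\log(1/\varepsilon))$ |

Under the clipping and step size condition of Sun et al., we prove three results.

1. With trees of maximal Newton gain, LogitBoost's asymptotic rate is at most quadratically worse than MART's (Theorem 5).
2. The quadratic gap occurs with stumps (Theorem 6).
3. With top-down growth and at least three leaves, the gap can be exponential, in the sense of Table 1 (Theorem 8).

Both algorithms start from zero scores, and ties may be broken arbitrarily.

There are two obstacles. First, the two gains are proportional in the first round, so the weights that make them disagree must be produced by the algorithms themselves. Second, a statement about rates requires control of infinitely many rounds. For LogitBoost we obtain this from a padding argument that holds at all scores (Section 3). For MART we follow the trajectory.

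### 1.1. Related Work

**Comparisons and rates.** Li (2010) and Sigrist (2021) compare the two methods empirically and favor LogitBoost. Telgarsky (2012) proves linear convergence for logistic boosting with line search under weak learnability. Upper bounds for Newton boosting after Sun et al. include those of Parnell et al. (2020) and Zozoulenko et al. (2026a; 2026b). The latter bounds depend on the quality of the trees along the trajectory, and Zozoulenko et al. (2026a) also give a divergence example for a different loss. We know of no earlier result in which the Newton split gain yields a slower linear rate than the least squares gain.

**Lower bounds and techniques.** Mukherjee et al. (2013) give slow examples for AdaBoost in which every good ensemble has large coefficients. Such examples slow down all methods with bounded steps, whereas we need one of two such methods to be fast. Distracting a top-down learner with decoy features is a known technique for single trees (Blanc et al., 2020; 2021). Section 5 uses a nearly singular 0/1 matrix, a classical object (Alon & Vũ, 1997). Theorem 5 adapts the standard passage from an ensemble to a weak learner and back (Hajnal et al., 1993; Freund, 1995). Our main contribution is the two constructions.

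Section 2 fixes the algorithms, and Section 3 develops the tools at a single node. Sections 4 and 5 prove the quadratic and exponential gaps.

## 2. Review of LogitBoost and MART

**Loss and weights.** There are $N$ instances with labels $y_i\in\{\pm1\}$ and scores $f_i$, initially zero. Our $f$ is $2F$ in the notation of Sun et al. The margin is $z_i=y_if_i$ and the loss is $\ell(z)=\log(1+e^{-z})$. We write $L_T=\sum_i\ell(z_i)$ for the total loss after $T$ rounds. With clipping level $\rho\in(0,1/2)$, put

$$q(z)=\min\Big\{\frac1{1+e^z},\,1-\rho\Big\},\qquad q_i=q(z_i),\qquad g_i=y_iq_i,\qquad h_i=q_i(1-q_i).$$

We call $q_i$ the weight of instance $i$. The function $q$ is nonincreasing, $\log q$ is 1-Lipschitz, $q(z)\le e^{-z}$, and $\rho q_i\le h_i\le q_i$. Let $G(S)$, $H(S)$ and $W(S)$ be the sums of $g_i$, $h_i$ and $q_i$ over a set $S$, and let $W$ be the total weight.

**Leaf values.** Each round grows a tree and adds $\nu G(R)/H(R)$ to the scores in each leaf $R$, where $\nu\in(0,1]$. This value is at most $b=\nu/\rho$ in magnitude. In a leaf with only one label, it raises the margins by at least $\nu$. Throughout we assume the step size condition of Sun et al.,

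$$\kappa:=\nu\big(1-\tfrac12\nu e^{b}\big)>0.$$

Their choice $\nu=0.1$, $\rho=0.05$ satisfies it.

**Rates.** Let $\underline r$ and $\overline r$ be the lower and upper limits of $-T^{-1}\log L_T$. The subscripts M and L denote MART and LogitBoost. Positive constants $c,C$, and those in asymptotic notation, depend only on $\nu,\rho$ and $J$. The parameter $k$ is sufficiently large, and $o(1)$ refers to $k\to\infty$, uniformly over rounds.

### 2.1. Tree Growth

The gain of a tree is $\sum_R G(R)^2/\omega(R)$, summed over its leaves. LogitBoost uses $\omega=H$, which gives the Newton gain. MART uses $\omega(R)=|R|$.

Our constructions have binary features, which we identify with sets of instances. At a node $R$, define the additive set function

$$u(S)=G(S\cap R)-\omega(S\cap R)\frac{G(R)}{\omega(R)}.$$

Splitting $R$ by $S$ increases the gain by

$$\Delta(S)=u(S)^2\Big(\frac1{\omega(S\cap R)}+\frac1{\omega(R\setminus S)}\Big),$$

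with $\Delta(S)=0$ if one side is empty. Consequently,

$$u(S)^2\le\Delta(S)\,\omega(S\cap R),\qquad \Delta(S)\le\frac{u(S)^2}{(1-p)\,\omega(S\cap R)}\ \text{ if }\ 0<\frac{\omega(S\cap R)}{\omega(R)}\le p<1.\tag{1}$$

*Top-down growth* repeatedly makes the split with the largest $\Delta$ over all current leaves and all features. It stops at $J$ leaves, or when no split has positive gain. For $J=2$ it finds a tree of maximal gain.

### 2.2. The Clipped Loss

Let $\tilde\ell(z)=\int_z^\infty q$ and $\tilde L=\sum_i\tilde\ell(z_i)$. Then $\tilde\ell=\ell$ on $[0,\infty)$, and

$$\tfrac12\ell\le\tilde\ell\le\ell,\qquad q\ge\tfrac12\min\{\tilde\ell,1\}.\tag{2}$$

The next lemma is the one-round estimate of Sun et al., stated for $\tilde L$.

**Lemma 1** (Descent). *For any tree, a round decreases $\tilde L$ by at least $\kappa\sum_RG(R)^2/H(R)$.*

*Proof.* The function $h=q(1-q)$ dominates $\tilde\ell''$ almost everywhere, and $\log h$ is 1-Lipschitz. So for $|s|\le b$,

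$$\tilde\ell(z+s)\le\tilde\ell(z)-q(z)s+\tfrac12e^bh(z)s^2.$$

Substitute $s=y_i\nu G(R)/H(R)$ and sum. ∎

## 3. Padding at One Node

Consider a node with $G(R)=0$ and a small set $K\subset R$. Add to $K$ many instances of negligible total weight. Its Newton gain stays near $G(K)^2/H(K)$, but its least squares gain falls because the count has grown. Light padding therefore hides $K$ from MART alone.

We cannot assume that the padding stays light. The remedy is to offer $K$ twice, padded once with each label.

Each of our datasets is partitioned into *cells*, and all instances in a cell have the same label. Features that are unions of cells are *coarse*, and the others are *fine*. In this section $\omega=H$, all sets are intersected with a fixed node $R$, and $\Gamma$ is the largest gain of a coarse split of $R$. By (1), every coarse feature $K$ has $|u(K)|\le\sqrt{\Gamma H(K)}$.

**Lemma 2** (Padding). *Let $Q^+$ contain only positive instances and $Q^-$ only negative ones, and let $K$ be disjoint from both. If $Q^\pm$ and $K\cup Q^\pm$ are coarse features, then at any scores*

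$$|u(K)|\le(2/\rho)\sqrt{\Gamma H(K)}.$$

*Proof.* If $H(Q)\le H(K)$ for some $Q\in\{Q^+,Q^-\}$, then

$$|u(K)|\le|u(K\cup Q)|+|u(Q)|\le(\sqrt2+1)\sqrt{\Gamma H(K)}.$$

Otherwise both $H(Q^\pm)$ exceed $H(K)$. The ratio $G/H$ is at least $1$ on $Q^+$ and at most $-1$ on $Q^-$. On one of them, say $Q$, it differs from $G(R)/H(R)$ by at least $1$. Thus $|u(Q)|\ge H(Q)$, and so $\Gamma\ge H(Q)>H(K)$. Since $|g_i|\le h_i/\rho$, we also have $|u(K)|\le(2/\rho)H(K)$. The two bounds give the claim. ∎

While only coarse features have been used, scores are constant on cells and nodes are unions of cells. If a fine feature $S$ contains a fraction $p_D$ of each cell $D$, then

$$u(S)=\sum_Dp_Du(D),\qquad H(S)=\sum_Dp_DH(D).$$

**Lemma 3** (Fine Splits). *In this situation, let $K_1,\dots,K_m$ be disjoint unions of cells with $|u(K_j)|\le c_0\sqrt{\Gamma H(K_j)}$. If $p_D\ge p>0$ on all their cells, then*

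$$\sum_j|u(K_j)|\le c_0\sqrt{m/p}\,\sqrt{\Gamma H(S)}.$$

*Proof.* Use Cauchy–Schwarz and $\sum_jH(K_j)\le H(S)/p$. ∎

We will use these lemmas to show that every fine split has gain at most $\frac34\Gamma$. By induction over the splits, LogitBoost then never uses a fine feature. The next lemma turns this into a lower bound.

**Lemma 4** (Pairs). *Suppose there are $M$ pairs of oppositely labeled instances, and each coarse feature separates at most one pair. If only coarse features are used, then*

$$L_T\ge\tfrac12\exp\big(-b(J-1)T/M\big).$$

*Moreover, some margin is nonpositive whenever $T<M/(J-1)$.*

*Proof.* Some pair is separated by at most $(J-1)T/M$ trees. The sum of its two margins changes only in those rounds, by at most $2b$ each time. So one of its margins is at most $b(J-1)T/M$, and $\ell(z)\ge e^{-z}/2$ for $z\ge0$. If $T<M/(J-1)$, the sum is still zero. ∎

## 4. The Analysis for Optimal Trees and Stumps

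**Theorem 5** (At Most Quadratic). *Suppose MART uses trees with at most $J$ leaves, and LogitBoost maximizes the Newton gain over all such trees. Then on every dataset*

$$\underline r_{\rm L}\ge\kappa\,(\overline r_{\rm M}/\nu)^2.$$

*Proof.* Assume $r=\overline r_{\rm M}>0$. By Lemma 1 and (2), MART's loss tends to zero. Its leaf values are therefore eventually at most $\nu+\eta$ in magnitude, for any $\eta>0$. For infinitely many $T$, all its margins are at least $(r-\eta)T$.

Fix any $w_i\ge0$ and expand $\sum_iw_iy_if_i$ over the first $T$ trees. Letting $T\to\infty$ and then $\eta\to0$, we find a tree with

$$\sum_R\Big|\sum_{i\in R}w_iy_i\Big|\ge\frac r\nu\sum_iw_i.$$

Take $w_i$ to be LogitBoost's current weights. By Cauchy–Schwarz and $h_i\le q_i$, this tree has Newton gain at least $(r/\nu)^2W$. Each LogitBoost round thus decreases $\tilde L$ by at least $\kappa(r/\nu)^2W$. It follows that $W\to0$, and hence $W/\tilde L\to1$. This gives the stated rate. ∎

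**Theorem 6** (Quadratic Gap). *Let $J=2$. For every large $k$ there is a dataset of size $\Theta(k^8)$, separable by a sum of stumps, on which:*

- *MART has $L_T\le\varepsilon$ for all $\varepsilon\in(0,1/4]$ and $T\ge Ck\log(k/\varepsilon)$;*
- *LogitBoost has $L_T\ge\frac12e^{-CT/k^2}$ for all $T$.*

Together with Theorem 5, this shows that both rates of MART on this dataset are $\Theta(1/k)$, and both rates of LogitBoost are $\Theta(1/k^2)$. So the exponent 2 in Theorem 5 cannot be improved. The rest of this section proves Theorem 6.

### 4.1. The Dataset

Let $n=k^4$ and $M=\lfloor k^2/25\rfloor$. Indices range over $s\in\mathbb Z_3$ and $1\le j\le k$. The instances form the following disjoint sets.

- The sets $A_{sj}$ have $n$ positive instances each. Their union is $A$.
- The sets $E_s$ have $n$ negative instances each. Their union is $E$.
- The set $P$ has $2k^4n$ positive instances, and $O$ has $2k^4n$ negative instances.
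- The set $B_0$ has three negative instances, indexed by $s$. Each of $B_1,\dots,B_M$ has $3k$ positive instances, indexed by $(s,j)$. Their union $B=B_0\cup\dots\cup B_M$ has size at most $k^3$.

Let $Q^+$ be half of $P$, and let $Q^-$ be half of $O$ together with $E$. The cells are $A$, $Q^+$, $Q^-$, $P\setminus Q^+$, $O\setminus Q^-$ and $B_0,\dots,B_M$. The coarse features are

$$P,\quad Q^\pm,\quad A\cup Q^\pm,\quad B,\quad B_1,\dots,B_M.$$

The fine features are

$$U_s=E_s\cup\{\text{instances of }B\text{ with first index }s\},$$

$$S_{sj}=U_s\cup A_{sj}\cup\{\text{positive instances of }B\text{ with index }(s-1,j)\}.$$

The indicator of the positive class is $1_P+1_{A\cup Q^+}-1_{Q^+}+\sum_{l\ge1}1_{B_l}$, so stumps separate the data.

The idea is that MART learns $B$ as a side effect of fitting the $3k$ sets $A_{sj}$, while LogitBoost treats the $M$ sets $B_l$ one at a time.

### 4.2. LogitBoost

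With $p_0=n/|Q^-|=o(1)$, we have

$$u(S_{sj})=\frac13u(B)+\frac1{3k}\sum_{l\ge1}u(B_l)+\frac1{3k}u(A)+p_0u(Q^-).$$

Apply Lemma 3 to each term, using Lemma 2 for $A$:

$$|u(S_{sj})|\le\Big(\frac1{\sqrt3}+\frac{\sqrt{M}}{\sqrt3\,k}+\frac2{\rho\sqrt{3k}}+\sqrt{p_0}\Big)\sqrt{\Gamma H(S_{sj})}.$$

The bracket is at most $1.2/\sqrt3+o(1)$. The feature contains at most a fraction $1/3+o(1)$ of any cell, so (1) gives $\Delta(S_{sj})\le(0.72+o(1))\Gamma$. The same bound holds for $U_s$, where the two middle terms are absent.

Thus LogitBoost uses only coarse features. Pair an instance of each $B_l$, $l\ge1$, with an instance of $B_0$. Lemma 4 gives the second claim of Theorem 6.

### 4.3. MART

While MART uses only $P$, $U_s$ and $S_{sj}$, its score is a constant plus a linear combination of their indicators. Let $\alpha_{sj}$ be the coefficient of $S_{sj}$. Let $\beta_s$ be the coefficient of $U_s$ plus $\sum_j\alpha_{sj}$. Write the margins on $P$ and $O$ as $\mu+d$ and $\mu-d$.

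The margin is then $\alpha_{sj}-\mu+d$ on $A_{sj}$, and $\mu-d-\beta_s$ on $E_s$. The negative instance of $B$ with index $s$ has the margin of $E_s$. A positive instance of $B$ with index $(s,j)$ has the margin of $A_{s+1,j}$ plus $\beta_s$. Define

$$\sigma=k^2q(\mu),\qquad x_{sj}=q(\alpha_{sj}-\mu),\qquad w_s=q(\mu-\beta_s),\qquad a=5e^{2b}.$$

**Lemma 7** (Invariants). *At all times,*

$$\mu\ge0,\quad|d|\le k^{-1/2},\quad0\le\alpha_{sj}\le2\mu+2b,\quad\beta_s\ge0,\quad x_{sj}\le a\sigma,\quad w_s\le a^2\sigma.$$

*Apart from changing $d$, each round does exactly one of the following:*

- *it splits on $P$ and raises $\mu$ by at least $\nu/2$;*
- *it splits on $U_s$ and lowers $\beta_s$ by at least $\nu/2$;*
- *it splits on $S_{sj}$ and raises $\alpha_{sj}$ and $\beta_s$ by a common amount of at least $\nu/(4a^2)$.*

*Proof.* The invariants hold initially. Assume the lemma up to the current round.

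The weights on $P\cup O$, $A_{sj}$ and $E_s$ are $1+o(1)$ times $q(\mu)$, $x_{sj}$ and $w_s$, respectively. Since $\beta_s\ge0$, all weights on $B$ are $O(\sigma)$. Hence

$$W(B)=o(n\sigma),\qquad W(A\cup E\cup B)=O(1/k)\,W(P),\tag{3}$$

and the mean of $g$ is $o(q(\mu))$. Up to an additive $o(\sigma)$, the values of $\sqrt{\Delta/n}$ are as follows.

| Feature | $P$ | $Q^\pm,\ A\cup Q^\pm$ | $B,\ B_l$ | $U_s$ | $S_{sj}$ |
|---|---|---|---|---|---|
| $\sqrt{\Delta/n}$ | $2\sigma$ | $2\sigma/\sqrt3$ | $0$ | $w_s$ | $\lvert x_{sj}-w_s\rvert/\sqrt2$ |

So MART chooses $P$, some $U_s$, or some $S_{sj}$.

For a split on $U_s$ or $S_{sj}$, the other leaf contains $P\cup O$, where clipping is inactive. By (3) and the mean value theorem, its value is

$$\nu\frac{q(\mu+d)-q(\mu-d)}{h(\mu+d)+h(\mu-d)}+O(1/k)=-\nu(1+o(1))d+O(1/k).$$

This value is $o(1)$. It leaves $\mu$ unchanged and is added to $d$, so the new value $d'$ satisfies

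$$|d'|\le(1-\nu/2)|d|+C/k.\tag{4}$$

*A split on $U_s$.* Comparison with $P$ gives $w_s\ge\sigma$. Since $\log q$ is 1-Lipschitz, $\beta_s\ge2\log k\ge2b$. The value on $U_s$ is at most $-\nu(1-o(1))$. Thus $\beta_s$ falls by an amount in $[\nu/2,2b]$ and stays nonnegative, and $w_s$ does not increase.

*A split on $S_{sj}$.* Comparison with $P$ and $U_s$ gives

$$|x_{sj}-w_s|\ge\sqrt2\max\{2\sigma,w_s\}-o(\sigma).$$

This is impossible if $w_s\ge x_{sj}$, so $x_{sj}-w_s\ge2\sigma$. Then $G(S_{sj})\ge n\sigma$ and $H(S_{sj})\le3a^2n\sigma$. Hence $\alpha_{sj}$ and $\beta_s$ rise by an amount in $[\nu/(4a^2),2b]$.

Before the step, $x_{sj}>q(\mu)$, which means $\alpha_{sj}<2\mu$. Also $w_s<x_{sj}\le a\sigma$. The step does not increase $x_{sj}$, and it multiplies $w_s$ by at most $e^{2b}\le a$. The bounds on $\alpha_{sj}$, $x_{sj}$ and $w_s$ are therefore preserved.

*A split on $P$.* The table shows that every $w_s$ and $x_{sj}$ is at most $(2+2\sqrt2+o(1))\sigma\le5\sigma$. By (3), the margins on $P$ and $O$ rise by $\nu(1+e^{-\mu-d})$ and $\nu(1+e^{-\mu+d})+O(1/k)$. So $\mu$ rises by an amount in $[\nu/2,b]$. Afterwards all ratios $x_{sj}/\sigma$ and $w_s/\sigma$ are at most $5e^{2b}=a$. Moreover,

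$$|d'|\le|d-\nu e^{-\mu}\sinh d|+C/k\le|d|+C/k.\tag{5}$$

It remains to bound $d$. Consider consecutive splits on $P$, starting at $\mu=\mu_0$. At each of them,

$$\tfrac12e^{-\mu_0-2b}\le q(\mu_0+2b)\le x_{sj}\le5k^2e^{-\mu}.$$

Such a run therefore has length $O(\log k)$. Combining (4) and (5) over all rounds so far gives $|d'|=O(k^{-1}\log k)\le k^{-1/2}$. ∎

We now count rounds. There are at most $2\mu/\nu$ splits on $P$, and at most $(4a^2/\nu)\sum\alpha_{sj}$ splits on the sets $S_{sj}$. Since $\beta_s\ge0$, there are at most $(2/\nu)\sum\alpha_{sj}$ splits on the sets $U_s$. Hence $T\le Ck(\mu+1)$.

Every weight is at most $2a^2k^2e^{-\mu}$. For $T\ge Ck\log(k/\varepsilon)$ this is at most $\varepsilon/(2N)$. All margins are then positive, so $L_T\le2W\le\varepsilon$. This proves Theorem 6. ∎

## 5. The Analysis for Top-Down Trees

With a third leaf, a split of tiny gain can prepare a second split of large gain. We arrange for MART to take such splits while LogitBoost always finds a better immediate alternative.

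**Theorem 8** (Exponential Gap). *Fix $J\ge3$ and let both algorithms grow trees top-down. For every large $k$ there is a dataset of size $N=\Theta(k8^k)$, separable by a sum of stumps, on which:*

- *MART has $L_T\le\varepsilon$ for all $\varepsilon\in(0,1/4]$ and $T\ge Ck^{15}\log(N/\varepsilon)$;*
- *LogitBoost has $L_T\ge\frac12e^{-CT/4^k}$ for all $T$, and has a nonpositive margin for all $T<4^k/(J-1)$.*

### 5.1. The Dataset

Let $M=4^k$ and $n=8^k$. Take the $2k+1$ symbols $*$ and $i,i'$ for $1\le i\le k$, and set

$$\lambda_*=3,\qquad\lambda_i=\lambda_{i'}=1-(-1/2)^i\in[3/4,3/2].$$

Each symbol $v$ has a positive *type* $v^+$ and a negative type $v^-$, each with $n\lambda_v$ instances. The union of the types is the *core* $X$. The fine features are the following unions of types:

1. $\{v^+,v^-\}$ for each symbol $v$;
2. $\{i^+,i'^-\}$ for each $i$;
3. $\{i^+,i'^+,(i-1)^+,*^-\}$ for each $i$, with $(i-1)^+$ omitted when $i=1$;
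4. the single feature $\{k^+,(k-1)^-\}$.

Each fine feature contains both labels and has at most $6n$ instances. The first three kinds have equally many instances of each label, because $2\lambda_1=3$ and $2\lambda_i+\lambda_{i-1}=3$ for $i\ge2$. The last is almost balanced, because $|\lambda_k-\lambda_{k-1}|=3\cdot2^{-k}$.

Divide every type equally among $M$ copies $X_1,\dots,X_M$. Write $X_l^\pm$ for the two label classes of $X_l$, and $X^+$ for the positive part of $X$. Let $X'$ and $X''$ be the unions of the first and last $M/2$ copies.

The *padding* $Z$ consists of $J$ positive and $J$ negative groups, each of size $n_Z=k^42^k$. The set $Q^+$ takes a fraction $1/k$ of each positive group, and $Q^-$ takes the same fraction of each negative group.

The cells are the sets $X_l^\pm$ and the two parts of each padding group. The coarse features are the padding groups and

$$X',\quad X'',\quad Q^\pm,\quad X_l^+\cup Q^\pm\quad(1\le l\le M).$$

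The indicator of the positive class is again a linear combination of coarse features.

**Lemma 9** (Conditioning). *Let $\phi$ assign a real number to each type. Suppose its sum over every fine feature is at most $\delta$ in magnitude. Then:*

1. *there is a $\theta$ with $|\phi(v^\pm)\mp\theta\lambda_v|\le6\delta$ for all $v$;*
2. *$\max|\phi|\le2^{k+4}\delta$;*
3. *if $\phi$ vanishes on some type, then $\max|\phi|\le30\delta$.*

*Proof.* Put $\theta=-\phi(*^-)/3$ and $\eta(v^\pm)=\phi(v^\pm)\mp\theta\lambda_v$. Then $\eta(*^-)=0$, and $\eta$ has the same sums as $\phi$ on the balanced features.

The first two kinds of features give $|\eta(i^+)-\eta(i'^+)|\le2\delta$. The third kind then gives $2|\eta(i^+)|\le|\eta((i-1)^+)|+3\delta$, with the first term on the right absent for $i=1$. By induction $|\eta(i^+)|\le3\delta$. The first two kinds now bound every other entry of $\eta$ by $6\delta$, which proves part 1. In particular, $\max|\phi|\le3|\theta|+6\delta$.

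The last feature gives $3\cdot2^{-k}|\theta|\le13\delta$, which proves part 2. If $\phi$ has a zero, then $\frac34|\theta|\le6\delta$, which proves part 3. ∎

Thus the core is nearly singular as a whole, but becomes well conditioned as soon as one type is removed.

### 5.2. LogitBoost

A fine feature $S$ contains a fraction $p^\pm=\Theta(1/k)$ of each cell $X_l^\pm$, and $|p^+-p^-|=O(2^{-k}/k)$. At any node that is a union of cells,

$$u(S)=p^-\big(u(X')+u(X'')\big)+(p^+-p^-)\sum_lu(X_l^+).$$

Lemmas 2 and 3 give

$$|u(S)|\le C\big(k^{-1/2}+2^{-k}\sqrt{M/k}\big)\sqrt{\Gamma H(S)}.$$

By (1), $\Delta(S)\le C\Gamma/k$, so LogitBoost uses only coarse features. Pair an instance of $X_l^+$ with one of $X_l^-$ for each $l$. Lemma 4 gives the second claim of Theorem 8.

### 5.3. MART

**Lemma 10** (Splits). *MART splits only on fine features and padding groups. Its scores are therefore constant on each type and each padding group.*

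*Proof.* We use induction over the splits. Every current leaf is a single padding group, a union of at most four types, or the *main leaf*, on which every tested feature is zero. The main leaf contains a padding group of each label and all but at most $4J$ types.

Fix a leaf $R$, and let $\Gamma'$ be the largest gain there of a fine feature or padding group. By (1), $|u|\le\sqrt{6n\Gamma'}$ on fine features and $|u|\le\sqrt{n_Z\Gamma'}$ on padding groups. It suffices to show that every other feature has gain at most $o(1)\Gamma'$.

If $R$ is a padding group, all gains vanish.

If $R$ is a union of at most four types, then $u$ vanishes on $X'$, $X''$ and $Q^\pm$. Part 3 of Lemma 9 gives $|u(X_l^+)|\le C\sqrt{n\Gamma'}/M$. The set $X_l^+\cap R$ is empty or has size between $3n/(4M)$ and $|R|/2$. So the gain of $X_l^+\cup Q^\pm$ is at most $C\Gamma'/M$.

If $R$ is the main leaf, part 2 of Lemma 9 gives

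$$|u(X_l^+)|=\frac{|u(X^+)|}M\le\frac{Ck2^k\sqrt{n\Gamma'}}{4^k}=\frac Ck\sqrt{n_Z\Gamma'}.$$

Also $|u(Q^\pm)|\le(J/k)\sqrt{n_Z\Gamma'}$. Each of $Q^\pm$ and $X_l^+\cup Q^\pm$ has between $n_Z/k$ and $|R|/2$ instances in $R$, so its gain is at most $C\Gamma'/k$. Finally, $u(X')=u(X'')=-u(Z)/2$, and these two splits leave at least $n$ instances on each side. Their gains are at most $Cn_Z\Gamma'/n$. ∎

Put $\tau=k^{-3}$. Call a round *slow* if $|G(R)|\le\tau W$ at every node $R$ of its tree, including the root, and *fast* otherwise. Refining a partition cannot lower its Newton gain, and $H(R)\le W$. By Lemma 1,

$$\text{a fast round decreases }\tilde L\text{ by at least }\kappa\tau^2W.\tag{6}$$

Slow rounds make progress on the padding instead.

**Lemma 11** (Slow Rounds). *In a slow round, the main leaf has value at most $3b\tau$ in magnitude. The root is split on a padding group whose instances have weight at least $cW/(k^3n)$.*

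*Proof.* Let $\bar g$ be the mean of $g$ at the root, so $|\bar g|\le\tau W/N$. A padding group on which $g=\zeta$ has gain between $n_Z(\zeta-\bar g)^2$ and twice that. The same holds at a later main leaf, with the mean of that leaf in place of $\bar g$.

Both children of a fine split contain a whole type. So every fine split made in a slow round has

$$\Delta\le C\tau^2W^2/n.\tag{7}$$

*Step 1: $W(X)\ge W/2$.* Otherwise some padding group has total weight at least $W/(4J)$, and its gain at the root is at least $cW^2/n_Z$. By (7), the root is split on a padding group with at least this gain. That group has $|G|\ge cW$, so the round is not slow.

*Step 2: if any fine split is made, every type has total weight $\Theta(W/k)$.* The first fine split is made at a node containing all of $X$, and it has the largest gain there. By (7) and (1), every fine feature $S$ has $|u(S)|\le C\tau W$ at that node. Hence $|G(S)|\le C\tau W$. Apply part 1 of Lemma 9 with $\phi=G$. The magnitudes $|G(v^\pm)|$ sum to $W(X)\in[W/2,W]$, and $k\tau=o(1)$. So $|\theta|=\Theta(W/k)$, and the claim follows.

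By Steps 1 and 2, the final main leaf has weight at least $W/3$, whether or not a fine split is made. Its value is therefore at most $\nu\tau W/(\rho W/3)=3b\tau$ in magnitude.

*Step 3: the root split is not fine.* Suppose it uses a fine feature $S$. The child $S$ contains types of both labels, so by Step 2 some type has $|u|\ge cW/k$ at that child. Types outside $S$ have $u=0$. By part 3 of Lemma 9 and (1), this child admits a split of gain at least $cW^2/(k^2n)$. Since $J\ge3$, a second split with at least this gain is made.

By (7), the second split is not fine. Every padding group had gain at most $C\tau^2W^2/n$ at the root, because it did not beat $S$. The means of $g$ at the root and at the new main leaf are both at most $\tau W/n$ in magnitude, and $n_Z\le n$. So every padding group still has gain at most $C\tau^2W^2/n$. This is a contradiction.

*Step 4: the chosen group is heavy enough.* By Step 1, some type has $|u|\ge cW/k$ at the root. By part 2 of Lemma 9, some fine feature has gain at least $c4^{-k}W^2/(k^2n)$ there. The root is therefore split, and by Step 3 it is split on a padding group with at least this gain. For that group,

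$$|\zeta-\bar g|\ge\frac{c\,2^{-k}W}{k\sqrt{nn_Z}}=\frac{cW}{k^3n}.$$

Since $|\bar g|\le W/(k^4n)$, the lemma follows. ∎

**Counting slow rounds.** Suppose the first $T$ rounds consist of $T_f$ fast and $T_s$ slow ones, and that $W\ge w$ throughout, where $0<w\le1$. If $T_s>0$, some padding group is the root split in at least $T_s/(2J)$ slow rounds. Just before the last of these, its margin is at least

$$\nu\big(T_s/(2J)-1\big)-bT_f-3b\tau T_s.$$

By Lemma 11 and $q(z)\le e^{-z}$, this margin is at most $\log(Ck^3n/w)$. Therefore

$$T\le C\big(T_f+k+\log(1/w)\big).\tag{8}$$

**Counting fast rounds.** To use (6), we must compare $W$ with $\tilde L$. Let $T_1=k^9$ and $\Lambda=4Jn_Z(1+bT_1)$. Up to time $T_1$, the padding contributes at most $\Lambda/2$ to $\tilde L$.

We claim that $\tilde L_{T_1}\le\Lambda$. Otherwise, since $\tilde L$ is nonincreasing, the core carries at least half of $\tilde L$ at all times up to $T_1$. Each core instance has $\tilde\ell\le\tilde L_0/(3n/4)\le Ck$. So (2) gives $W\ge c\tilde L/k$, and also $W\ge1/2$. By (6), $T_f\le Ck^7\log N\le Ck^8$. Then (8) gives $T_1\le Ck^8$, a contradiction.

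From time $T_1$ on, every instance has $\tilde\ell\le\Lambda/n_Z\le Ck^9$, because each type and each padding group has at least $n_Z$ members. Hence $W\ge c\tilde L/k^9$, and each fast round multiplies $\tilde L$ by at most $1-ck^{-15}$.

If $\tilde L_T>\varepsilon/2$, then $W\ge\varepsilon/4$ up to time $T$, and $T_f\le T_1+Ck^{15}\log(N/\varepsilon)$. By (8), $T\le Ck^{15}\log(N/\varepsilon)$. At every later time, $L_T\le2\tilde L_T\le\varepsilon$. This proves Theorem 8. ∎

**Remark 1.** The proof that LogitBoost avoids fine features never uses its leaf values. As long as splits are chosen by the clipped Newton gain, a nonpositive margin remains for all $T<M/(J-1)$ on both datasets. Tuning the shrinkage or adding a line search does not change this.

**Remark 2.** The datasets are adversarial, and they do not conflict with the empirical advantage of LogitBoost. They show that this advantage does not follow from weak learnability together with the one-round comparison of gains. We have shown Theorem 5 to be tight only for $J=2$, and we have not optimized the exponent 15.
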